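\documentclass[10pt]{article}
\usepackage[left=2.5cm,right=2.5cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}
\title{Global optimality conditions and the sparsity threshold for\\ well-conditioned cardinality constrained problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We study the cardinality constrained optimization problem (CCOP) with $m$ side constraints on a bounded box containing the origin. We ask how many nonzero components $s$ are needed to compute a feasible point that is as good as the best one with $k$ nonzero components. Suppose that the objective is $C^2$, with curvature at least $\mu>0$ along $r$-sparse directions, $r\ge 2k$, and at most $\kappa\mu$ along $2$-sparse directions and along the $(m+2)$-sparse directions that leave the linear constraint functions unchanged. For linear constraints we show that the answer is governed by
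\[
\Theta=\frac{\kappa k}{s-m}+\frac{(\kappa-1)k}{r-k}\qquad(s>m).
\]
If $\Theta\le1$, a global multiplier rule holds without any constraint qualification. If $\Theta<1$, such a point can be computed to accuracy $\varepsilon$ by solving a number of convex programs that is polynomial in the dimension, $1/(1-\Theta)$ and $\log(1/\varepsilon)$. If $\kappa>1$ and the ratios of $m,s,r$ to $k$ are fixed with $\Theta>1$, no polynomial-time algorithm with oracle access to the objective can do this unless $\mathrm{NP}=\mathrm{RP}$. For strongly convex objectives the threshold is thus asymptotically $s=m+\kappa k$. The algorithm extends to well-conditioned nonlinear inequalities (satisfied up to $\varepsilon$), to penalty problems with well-conditioned Lagrangians, and to rank constraints, where $m$ is replaced by at most $\sqrt{2m}$.

{\bf Key Words.} cardinality constrained optimization problems, global optimality conditions, restricted strong convexity, penalty problems, rank constraints, complexity.

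{\bf 2020 Mathematics Subject Classification.} 90C26, 90C46, 90C60, 49J52.

\section{Introduction}\label{sec1}
The subject of this paper is the cardinality constrained optimization problem (CCOP)
\begin{equation}\label{ccop}
\begin{aligned}
v(s):=\min_x\quad & f(x)\\
\text{s.t.}\quad & g(x)\le0,\ h(x)=0,\ x\in B,\quad \|x\|_0\le s.
\end{aligned}
\end{equation}
Here $f:\R^n\to\R$, $g:\R^n\to\R^{m_1}$ and $h:\R^n\to\R^{m_2}$ are twice continuously differentiable, $\|x\|_0$ counts the nonzero components of $x$, and $B=\prod_i[a_i,b_i]$ is a bounded box containing the origin. We call $s<n$ the level of the problem. The number of side constraints is $m:=m_1+m_2$; the bounds are not counted.

The local theory of CCOP is well developed. Beck and Eldar \cite{BE} introduced $L$-stationarity for problems without side constraints, and Beck and Hallak \cite{BH} extended it to symmetric sets. General constraints were treated by Burdakov et al.\ \cite{BKS} through a complementarity reformulation and by Pan et al.\ \cite{PXF} through normal cones. Xiao and Ye \cite{XY} regarded the cardinality constraint as a union of subspaces. They obtained first and second order conditions, and showed that the relaxed constant positive linear dependence condition (RCPLD) yields an error bound and a local exact penalty. Local results cannot say how good a stationary point is, since each of the $\binom ns$ subspaces may contain a local minimizer of its own.

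Since CCOP is NP-hard, global results usually compare two levels: one looks for a point that is feasible at level $s$ and satisfies $f(x)\le v(k)+\varepsilon$ for a given $k\le s$. Without side constraints, the required $s$ depends on a restricted condition number $\kappa$, whose definition varies somewhat between papers. Shalev-Shwartz et al.\ \cite{SSZ} needed $s=O(\kappa k\log(1/\varepsilon))$, and Jain et al.\ \cite{JTK} needed $s=O(\kappa^2k)$. Liu and Barber \cite{LB} showed that $s>(2\kappa-1)k$ suffices and is optimal among iterative thresholding methods. Axiotis and Sviridenko \cite{AS} obtained $s=O(\kappa k)$ with smoothness measured along $2$-sparse directions only.

Much less is known in the presence of side constraints, where even the projection onto the feasible region is NP-hard. De Vazelhes et al.\ \cite{VYG} considered convex sets whose projection does not enlarge supports. For $f\ge0$ and $s$ of order $\kappa^2k/\delta^2$, they obtained $f(x)\le(1+2\delta)v(k)+\varepsilon$. A single general linear equation is already outside this class. Askari et al.\ \cite{AAE} showed that $k+m+2$ components suffice for the sum of a multiple of $\|x\|^2$ and a convex function of $m$ linear forms. This corresponds to $\kappa=1$ below.

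We determine the price of general linear constraints. Let the curvature bounds $\mu$ and $L=\kappa\mu$ and the order $r\ge2k$ be as in Definition \ref{def-wc}, suppose that $v(k)<\infty$, and put
\begin{equation}\label{theta}
\Theta:=\frac{\kappa k}{s-m}+\frac{(\kappa-1)k}{r-k}\qquad(s>m).
\end{equation}
For strongly convex functions we take $r=\infty$, and the second term vanishes. Our contributions are the following.
\begin{itemize}
\item[(i)] We introduce a convexified stationarity condition. It has a solution without any constraint qualification, and if $\Theta\le1$, every solution can be rounded to a feasible point of level $s$ with value at most $v(k)$ (Theorem \ref{thm-stat}). This gives a global multiplier rule for CCOP.
\item[(ii)] If $\Theta<1$, a linearly convergent method finds a feasible point of level $s$ with $f(x)\le v(k)+\varepsilon$ (Theorem \ref{thm-alg}). There is no multiplicative error, and $s$ depends neither on $\varepsilon$ nor on the error bound constants of the constraints. The objective need not be convex.
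\item[(iii)] The threshold $\Theta=1$ is asymptotically exact. For fixed $\kappa>1$ and fixed ratios of $m,s,r$ to $k$ with $\Theta>1$, no polynomial-time algorithm with oracle access to $f$ achieves the guarantee in (ii) unless $\mathrm{NP}=\mathrm{RP}$. For $m=0$ the lower bound is unconditional and exponential (Theorem \ref{thm-lower}).
\end{itemize}
We prove (i) and (ii) for a composite problem. They therefore apply to well-conditioned nonlinear inequalities, with a Slater condition in the multiplier rule and a feasibility tolerance in the algorithm. For other nonlinear constraints they apply to the penalty problem of \cite{XY}, provided that its Lagrangians are well conditioned. The algorithm also extends to rank constraints. For $m=0$ and $r=s+k$, the condition $\Theta<1$ is the bound of \cite{LB}. We note, however, that \cite{LB} imposes curvature conditions only between sparse points, while we impose them along sparse directions throughout $B$.

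Section \ref{sec2} contains the relaxation and the rounding lemma on which the positive results rest. Section \ref{sec3} treats the composite problem, and Section \ref{sec4} specializes the results to CCOP. The lower bounds are proved in Section \ref{sec5}.

\section{Notation and preliminary results}\label{sec2}
The norm $\|\cdot\|$ is Euclidean, $\one$ is the vector of ones, and $\one_T$ is the indicator vector of an index set $T$. For a closed set $X$ we write $d_X(w)$ for the distance from $w$ to $X$ and $P_X(w)$ for the set of nearest points. The symbols $\partial$, $N_D$ and $\psi^*$ denote the subdifferential, the normal cone and the conjugate of convex analysis; see \cite{RW}. We put $X_t:=\{x\in B\mid\|x\|_0\le t\}$ and fix an integer $k\ge1$.

\subsection{The variance function}
For $z\in\R^n$ let
\[
U(z):=\Big\{u\in[0,1]^n\ \Big|\ \sum_iu_i\le k,\ \ a_iu_i\le z_i\le b_iu_i\ \ \forall i\Big\},
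\qquad Z:=\{z\mid U(z)\ne\emptyset\}.
\]
With the convention $0/0=0$, define
\begin{equation}\label{omega}
\omega(z):=\min_{u\in U(z)}\sum_i\frac{z_i^2}{u_i},\qquad V(z):=\omega(z)-\|z\|^2,
\end{equation}
both being $+\infty$ outside the polytope $Z$. The function $\omega$ is the perspective relaxation \cite{FG} of $\|\cdot\|^2$. Without bounds it is the squared $k$-support norm \cite{AFS}, and $V$ is a quadratic envelope in the sense of Carlsson \cite{Car}. The following properties are essentially known.

\begin{proposition}\label{prop-V}
\begin{itemize}
\item[\emph{(i)}] $Z=\conv X_k$, and $V(z)$ is the least value of $\E\|Y-z\|^2$ over finitely supported random vectors $Y\in X_k$ with mean $z$. In particular $V\ge0$, and $V=0$ on $X_k$.
\item[\emph{(ii)}] $\omega$ is convex, and it is Lipschitz continuous on $Z$.
\item[\emph{(iii)}] For every $w$, the function $z\mapsto\|w-z\|^2+V(z)$ has minimum value $d_{X_k}(w)^2$, and its set of minimizers is $\conv P_{X_k}(w)$.
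\end{itemize}
\end{proposition}
\begin{proof}
(i) Given $Y$, let $u_i$ be the probability that $Y_i\ne0$. Then $u\in U(z)$ and $z_i^2\le u_i\E Y_i^2$, so $\omega(z)\le\E\|Y\|^2$. Conversely, any $u\in U(z)$ is the mean of a random vector $\xi\in\{0,1\}^n$ with at most $k$ ones. Then $Y_i:=\xi_iz_i/u_i$ defines a random vector in $X_k$ with mean $z$ and $\E\|Y\|^2=\sum_iz_i^2/u_i$.

(ii) On the graph of $U$, which is a polytope, the function $\sum_iz_i^2/u_i$ is convex. It is also Lipschitz continuous there, because the ratios $z_i/u_i$ are bounded. By Hoffman's lemma, $U$ is Lipschitz continuous on $Z$. Both claims follow.

(iii) For $Y$ as in (i) we have $\|w-z\|^2+\E\|Y-z\|^2=\E\|w-Y\|^2\ge d_{X_k}(w)^2$. Equality holds if and only if $Y\in P_{X_k}(w)$ almost surely.
\end{proof}

\subsection{Rounding along sparse directions}
Let $0\le q\le m$. Let $f:\R^n\to\R$ and $G:\R^n\to\R^q$ be $C^2$, let $\psi:\R^q\to\R$ be convex, and let $A\in\R^{(m-q)\times n}$. We write $\Lambda:=\operatorname{dom}\psi^*$ and
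\begin{equation}\label{phi}
\Lag(x,\lambda):=f(x)+\langle\lambda,G(x)\rangle,\qquad
\varphi(x):=f(x)+\psi(G(x))=\sup_{\lambda\in\Lambda}\{\Lag(x,\lambda)-\psi^*(\lambda)\}.
\end{equation}
If $q=0$, then $\varphi=\Lag=f$. The next lemma combines the pipage rounding of Ageev and Sviridenko \cite{AgS} with the count of fractional coordinates that underlies the Shapley--Folkman argument of \cite{AAE}.

\begin{lemma}\label{lem-round}
Let $L\ge0$. Suppose that $d^T\nabla_x^2\Lag(x,\lambda)d\le L\|d\|^2$ whenever $x\in B$, $\lambda\in\Lambda$, $\|d\|_0\le m+2$ and $Ad=0$. Then for every $z\in Z$ and every integer $t\ge k$ there is $x\in X_{t+m}$ such that
\[
Ax=Az,\qquad \varphi(x)\le\varphi(z)+\frac{Lk}{2t}V(z).
\]
It is obtained from a minimizer in \eqref{omega} in at most $n$ steps. Each step evaluates $\nabla f$ and $\nabla G$ once and solves one linear system.
\end{lemma}
\begin{proof}
Let $u$ attain the minimum in \eqref{omega}, let $I$ be the support of $z$, and let $\theta:=k/t$. For $i\in I$ put
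\[
p_i:=\frac{u_i}{\theta+(1-\theta)u_i},\qquad c_i:=\frac{z_i}{p_i}.
\]
Then $u_i\le p_i\le1$, so $c_i\in[a_i,b_i]$. Moreover $\sum_ip_i\le k/\theta=t$ and $1/p_i-1=\theta(1/u_i-1)$. For $\xi\in\R^I$ let $x(\xi)$ have the components $c_i\xi_i$ on $I$ and zero elsewhere, and put
\[
Q(\xi):=\sum_{i\in I}c_i^2\xi_i(1-\xi_i).
\]
On $[0,1]^I$ we have $x(\xi)\in B$ and $Q(\xi)\ge0$. Also $x(p)=z$ and $Q(p)=\sum_iz_i^2(1/p_i-1)=\theta V(z)$.

Start from $\xi=p$, and call an index $i$ fractional if $0<\xi_i<1$. Suppose that at least $m+2$ indices are fractional. Choose $w\ne0$ supported on $m+2$ of them such that $d:=x(w)$ satisfies the $m+1$ linear equations
\begin{equation}\label{step}
\sum_iw_i=0,\qquad Ad=0,\qquad\nabla G(x(\xi))d=0.
\end{equation}
Replacing $w$ by $-w$ if necessary, we may assume that
\begin{equation}\label{slope}
\langle\nabla f(x(\xi)),d\rangle+\tfrac L2\langle\nabla Q(\xi),w\rangle\le0.
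\end{equation}
Let $\bar\tau>0$ be the largest $\tau$ with $\xi+\tau w\in[0,1]^I$. For $\lambda\in\Lambda$, consider
\[
\tau\mapsto\Lag(x(\xi)+\tau d,\lambda)+\tfrac L2Q(\xi+\tau w),\qquad\tau\in[0,\bar\tau].
\]
Its second derivative is $d^T\nabla^2_x\Lag\,d-L\|d\|^2\le0$. By \eqref{step}, its derivative at $0$ is the left side of \eqref{slope}, whatever $\lambda$ is. Hence it is nonincreasing. By \eqref{phi}, replacing $\xi$ by $\xi+\bar\tau w$ does not increase $\varphi(x(\xi))+\frac L2Q(\xi)$. This step preserves $Ax(\xi)$ and $\sum_i\xi_i$, and it reduces the number of fractional indices.

When the process stops, at most $m+1$ indices are fractional and $\sum_i\xi_i\le t$. If none is fractional, $\xi$ has at most $t$ nonzero components. Otherwise at most $t-1$ components equal one, and $\xi$ has at most $t+m$ nonzero components. Since $Q\ge0$, the point $x(\xi)$ has the required properties.
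\end{proof}

Rounding also allows us to use restricted convexity at points that are not sparse. The next lemma is a variant of Oliveira's transfer principle \cite{Oli}, with the error measured by $V$ instead of the $\ell_1$-norm.

\begin{lemma}\label{lem-transfer}
Let $r\ge2k$, and let $H$ be a symmetric matrix with $d^THd\ge\mu\|d\|^2$ for $\|d\|_0\le r$ and $d^THd\le L\|d\|^2$ for $\|d\|_0\le2$. Then
\[
(y-z)^TH(y-z)\ge\mu\|y-z\|^2-\frac{(L-\mu)k}{r-k}V(z)\qquad\forall y\in X_k,\ z\in Z.
\]
\end{lemma}
\begin{proof}
This is trivial for $r=\infty$. Otherwise apply Lemma \ref{lem-round} to $F(x):=\frac12(y-x)^T(H-\mu I)(y-x)$, with $m=0$, $t=r-k$ and the constant $L-\mu$. We obtain $x\in X_{r-k}$ with $F(x)\le F(z)+\frac{(L-\mu)k}{2(r-k)}V(z)$. Since $\|y-x\|_0\le r$, we have $F(x)\ge0$.
\end{proof}

\section{Global optimality conditions and an algorithm for composite problems}\label{sec3}
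With $\varphi$ and $A$ as above and a convex polyhedral set $D$, we consider
\begin{equation}\label{comp}
\begin{aligned}
\varphi_s^*:=\min_x\quad&\varphi(x)=f(x)+\psi(G(x))\\
\text{s.t.}\quad&Ax\in D,\ x\in X_s.
\end{aligned}
\end{equation}
We fix $0<\mu\le L$ and an integer $r\ge2k$ or $r=\infty$, and we put $\kappa:=L/\mu$.

\begin{definition}\label{def-wc}
A $C^2$ function $F$ is well conditioned if for every $x\in B$,
\begin{align*}
d^T\nabla^2F(x)d&\ge\mu\|d\|^2&&\text{whenever }\|d\|_0\le r,\\
d^T\nabla^2F(x)d&\le L\|d\|^2&&\text{whenever }\|d\|_0\le2,\text{ or }\|d\|_0\le m+2\text{ and }Ad=0.
\end{align*}
\end{definition}
In particular, a $C^2$ function is well conditioned if it is $\mu$-strongly convex along all $r$-sparse directions and $L$-smooth along all $(m+2)$-sparse directions.

\begin{assumption}\label{ass}
The function $\Lag(\cdot,\lambda)$ is well conditioned for every $\lambda\in\Lambda$, $s>m$, and $\varphi_k^*<\infty$.
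\end{assumption}
We abbreviate
\[
\alpha:=\frac{Lk}{s-m},\qquad\beta:=\frac{(L-\mu)k}{r-k},\qquad\text{so that}\quad\alpha+\beta=\mu\Theta.
\]
If $\Theta\le1$, then $s-m\ge k$, and Lemma \ref{lem-round} applies with $t=s-m$. We call the resulting point $x\in X_s$ a \emph{rounding} of $z$. It satisfies
\begin{equation}\label{up}
Ax=Az,\qquad\varphi(x)\le\varphi(z)+\tfrac\alpha2V(z).
\end{equation}
On the other hand, apply Lemma \ref{lem-transfer} to the Hessians along the segment $[z,y]\subseteq B$. Taylor's formula then gives, for all $y\in X_k$, $z\in Z$ and $\lambda\in\Lambda$,
\begin{equation}\label{low}
\Lag(y,\lambda)\ge\Lag(z,\lambda)+\langle\nabla_x\Lag(z,\lambda),y-z\rangle+\tfrac\mu2\|y-z\|^2-\tfrac\beta2V(z).
\end{equation}

\subsection{Convexified stationarity}
\begin{definition}\label{def-stat}
A point $z$ with $Az\in D$ is convexified stationary if there are $\lambda\in\partial\psi(G(z))$ and $\nu\in N_D(Az)$ such that
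\[
z\in\conv P_{X_k}\Big(z-\tfrac1\mu\big(\nabla_x\Lag(z,\lambda)+A^T\nu\big)\Big).
\]
\end{definition}
Without the convex hull, this is the stationarity of Beck and Eldar \cite{BE} with the long step $1/\mu$, which may have no solution. The convex hull restores existence and retains a global meaning.

\begin{theorem}\label{thm-stat}
Suppose that Assumption \ref{ass} holds and $\Theta\le1$. Then a convexified stationary point exists. If $z$ is any such point, with multipliers $(\lambda,\nu)$, then a rounding $x$ of $z$ is feasible for \eqref{comp} and
\begin{equation}\label{rule}
\varphi_s^*\le\varphi(x)\le\min_{y\in X_k}\big\{\Lag(y,\lambda)-\psi^*(\lambda)+\langle\nu,Ay-Az\rangle\big\}\le\varphi^*_k.
\end{equation}
\end{theorem}
\begin{proof}
Let $z$ minimize $\varphi+\frac\mu2V$ on the nonempty polytope $\{z\in Z\mid Az\in D\}$. By Proposition \ref{prop-V}(ii), $\omega$ agrees on $Z$ with a finite convex function $\tilde\omega$. The sum and chain rules for Lipschitz functions and the normal cone formula for polyhedra give $\lambda\in\partial\psi(G(z))$ and $\nu\in N_D(Az)$ with
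\[
0\in\nabla_x\Lag(z,\lambda)+A^T\nu-\mu z+\tfrac\mu2\partial\tilde\omega(z)+N_Z(z).
\]
Put $w:=z-(\nabla_x\Lag(z,\lambda)+A^T\nu)/\mu$. Then $2w\in\partial\omega(z)$, which means that $z$ minimizes $\|w-\cdot\|^2+V$. By Proposition \ref{prop-V}(iii), $z$ is convexified stationary.

Now let $z$ be any convexified stationary point, define $w$ in the same way, and let $y\in X_k$. By Proposition \ref{prop-V}(iii) we have $\|w-z\|^2+V(z)\le\|w-y\|^2$, that is,
\[
\tfrac\mu2V(z)\le\langle\nabla_x\Lag(z,\lambda)+A^T\nu,y-z\rangle+\tfrac\mu2\|y-z\|^2.
\]
Since $\lambda\in\partial\psi(G(z))$, we have $\lambda\in\Lambda$ and $\varphi(z)=\Lag(z,\lambda)-\psi^*(\lambda)$. Together with \eqref{low}, this yields
\[
\Lag(y,\lambda)-\psi^*(\lambda)+\langle\nu,Ay-Az\rangle\ge\varphi(z)+\tfrac{\mu-\beta}2V(z).
\]
As $\mu-\beta\ge\alpha$, the first two inequalities in \eqref{rule} follow from \eqref{up}. The last one follows from \eqref{phi} and the fact that $\langle\nu,Ay-Az\rangle\le0$ when $Ay\in D$.
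\end{proof}

\subsection{A linearly convergent method}
We apply the prox-linear method (see, e.g., \cite{LW}) to $\varphi+\frac\gamma2V$. Put
\[
M:=nL,\qquad\gamma:=\tfrac12\mu(1+\Theta),\qquad R:=\max_{x\in B}\|x\|.
\]
Starting from $z^0:=0$, define
\[
\varphi_j(z):=f(z^j)+\langle\nabla f(z^j),z-z^j\rangle+\psi\big(G(z^j)+\nabla G(z^j)(z-z^j)\big),
\]
and let $z^{j+1}$ solve
\begin{equation}\label{sub}
\min_z\ \varphi_j(z)+\tfrac M2\|z-z^j\|^2+\tfrac\gamma2V(z)\qquad\text{s.t.}\quad Az\in D,\ z\in Z.
\end{equation}
If $\Theta<1$, then $\gamma<\mu\le M$, and \eqref{sub} is strongly convex with modulus $M-\gamma$. For polyhedral $\psi$ it is a second-order cone program in the variables $(z,u)$ of \eqref{omega}.

\begin{theorem}\label{thm-alg}
Suppose that Assumption \ref{ass} holds and $\Theta<1$. Let $\varepsilon>0$ and
\[
N:=\Big\lceil\frac{2n\kappa}{1-\Theta}\ln\Big(1+\frac{nLR^2}{\varepsilon}\Big)\Big\rceil.
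\]
Let $z$ minimize $\varphi+\frac\alpha2V$ among $z^1,\dots,z^N$. Then a rounding $x$ of $z$ is feasible for \eqref{comp} and satisfies $\varphi(x)\le\varphi_k^*+\varepsilon$.
\end{theorem}
\begin{proof}
For $x\in B$ and $\lambda\in\Lambda$, every $2\times2$ principal submatrix of $\nabla_x^2\Lag(x,\lambda)$ has its eigenvalues in $[\mu,L]$. Hence all entries are bounded by $L$ in absolute value, and the matrix has norm at most $M$. Observe also that
\[
\varphi_j(z)=\sup_{\lambda\in\Lambda}\{\Lag(z^j,\lambda)+\langle\nabla_x\Lag(z^j,\lambda),z-z^j\rangle-\psi^*(\lambda)\}.
\]
Let $y$ solve \eqref{comp} at level $k$. Taking suprema over $\lambda$ in Taylor's estimate and in \eqref{low}, we get
\begin{align*}
\varphi(z^{j+1})&\le\varphi_j(z^{j+1})+\tfrac M2\|z^{j+1}-z^j\|^2,\\
\varphi_j(y)&\le\varphi(y)-\tfrac\mu2\|y-z^j\|^2+\tfrac\beta2V(z^j).
\end{align*}
The point $y$ is feasible for \eqref{sub} and $V(y)=0$. The strong convexity of \eqref{sub} therefore gives
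\begin{equation}\label{three}
\begin{aligned}
\varphi(z^{j+1})+\tfrac\gamma2V(z^{j+1})+\tfrac{M-\gamma}2\|y-z^{j+1}\|^2
&\le\varphi_j(y)+\tfrac M2\|y-z^j\|^2\\
&\le\varphi(y)+\tfrac{M-\mu}2\|y-z^j\|^2+\tfrac\beta2V(z^j).
\end{aligned}
\end{equation}
Define
\[
\Delta_j:=\varphi(z^j)+\tfrac\alpha2V(z^j)-\varphi(y),\qquad
E_j:=\tfrac{M-\gamma}2\|y-z^j\|^2+\tfrac{\gamma-\alpha}2V(z^j)\ge0.
\]
We have $\mu-\gamma=\gamma-\alpha-\beta=\mu(1-\Theta)/2$. Hence both $(M-\mu)/(M-\gamma)$ and $\beta/(\gamma-\alpha)$ are at most $\varsigma:=1-(1-\Theta)/(2n\kappa)$, and \eqref{three} implies
\[
\Delta_{j+1}+E_{j+1}\le\varsigma E_j.
\]
If $\Delta_1,\dots,\Delta_{N-1}$ are all positive, then $\Delta_N\le\varsigma^NE_0\le\varsigma^NMR^2/2\le\varepsilon/2$. So in every case $\min_{1\le j\le N}\Delta_j\le\varepsilon/2$, and the conclusion follows from \eqref{up}.
\end{proof}

\begin{remark}
Since $\Theta<1$ and $s<n$, we have $\kappa<n$. Thus $N$ is polynomial in $n$, $1/(1-\Theta)$ and $\log(1+LR^2/\varepsilon)$. The subproblems need not be solved exactly. A feasible $\delta$-optimal point of \eqref{sub} is within $\sqrt{2\delta/(M-\gamma)}$ of the solution. Using it adds at most $\delta+2R\sqrt{2M\delta}$ to the right side of \eqref{three}, and hence to the bound on $\min_j\Delta_j$.
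\end{remark}

\subsection{Rank constraints}
The matrices of bounded rank form an infinite union of subspaces, and the method extends to them. In this subsection $x$ is a matrix, $\|x\|_0$ is its rank, $\|x\|$ is its Frobenius norm, and $A$ is a linear map into $\R^{m-q}$. The set $B$ is either $\{x\in\R^{n\times n'}\mid\sigma_1(x)\le b\}$ with $n\le n'$, or the set of symmetric $n\times n$ matrices with $0\preceq x\preceq bI$. Here $\sigma(x)$ is the vector of singular values in decreasing order. For $z\in B$ we define $\omega(z)$ and $V(z)$ by evaluating \eqref{omega} at $\sigma(z)$ with the box $[-b,b]^n$, and $Z\subseteq B$ is the set where they are finite. Let
\[
\hat m:=\max\{j\in\mathbb Z_+\mid j(j+3)/2\le m\}\le\sqrt{2m}.
\]
The dimension count below is that of Barvinok \cite{Bar} and Pataki \cite{Pat}.

\begin{theorem}\label{thm-rank}
Theorem \ref{thm-alg} holds for rank constraints, with $m$ replaced by $\hat m$ in Definition \ref{def-wc}, in Assumption \ref{ass}, and in the formulas for $\Theta$ and $\alpha$.
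\end{theorem}
\begin{proof}
The function in \eqref{omega} is closed, convex and invariant under permutations and sign changes. Hence its composition with $\sigma$ is closed and convex \cite{Lew}. Clearly $V\ge0$, and $V=0$ on $X_k$.

We next prove Lemma \ref{lem-round} with $\hat m$ in place of $m$. Write $z=P_1\Diag(\sigma)P_2^T$, where $\sigma$ lists the positive singular values and $P_1,P_2$ have orthonormal columns. In the symmetric case take $P_1=P_2$. Define $p$ and $c$ from $\sigma$ as before, and let $C:=\Diag(c)$. For a symmetric matrix $\Xi$ put
\[
x(\Xi):=P_1C^{1/2}\Xi C^{1/2}P_2^T,\qquad Q(\Xi):=\tr(C^2\Xi)-\|x(\Xi)\|^2=\tr\big(C\Xi C(I-\Xi)\big).
\]
If $0\preceq\Xi\preceq I$, then $x(\Xi)\in B$ and $Q(\Xi)\ge0$. At $\Xi=\Diag(p)$ we have $x(\Xi)=z$, $\tr\Xi\le t$ and $Q(\Xi)=\theta V(z)$.

Suppose that $\Xi$ has at least $\hat m+2$ eigenvalues in $(0,1)$. Consider the symmetric matrices $W$ with range in the span of $\hat m+2$ corresponding orthonormal eigenvectors. They form a space of dimension $(\hat m+2)(\hat m+3)/2\ge m+2$. So some $W\ne0$ among them satisfies \eqref{step}, with $\tr W$ in place of $\sum_iw_i$, and $d=x(W)$ has rank at most $\hat m+2$. The same concavity argument lets us move along $W$ or $-W$ until one more eigenvalue reaches $0$ or $1$. At the end, counting eigenvalues as we counted components shows that $\Xi$ has rank at most $t+\hat m$.

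Since $\hat m=0$ when $m=0$, Lemma \ref{lem-transfer} and hence \eqref{low} follow as before. Finally, every direction is a combination of at most $n$ orthonormal matrices of rank one, so the Hessians again have norm at most $nL$. The proof of Theorem \ref{thm-alg} uses nothing else.
\end{proof}

\section{Global optimality conditions and penalization for CCOP}\label{sec4}
We return to \eqref{ccop}. From now on
\[
\Lag(x,\lambda^g,\lambda^h):=f(x)+\langle\lambda^g,g(x)\rangle+\langle\lambda^h,h(x)\rangle.
\]
In the next theorem, $J$ is the set of indices $i$ for which $g_i$ is not affine, and $A$ is the coefficient matrix of the affine constraints. Each $g_i$ may first be multiplied by a positive constant, so only its condition number matters.

\begin{theorem}\label{thm-ccop}
Suppose that $h$ is affine, that $f$ and $g_i$, $i\in J$, are well conditioned, that $s>m$, and that $v(k)<\infty$.
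\begin{itemize}
\item[\emph{(i)}] Let $\Theta\le1$. If $J\ne\emptyset$, suppose that some feasible point $y^0$ of level $k$ has $g_i(y^0)<0$ for all $i\in J$. Then there are $\lambda^g\ge0$ and $\lambda^h$ such that every global minimizer $x^*$ of \eqref{ccop} satisfies
\begin{equation}\label{global}
f(x^*)\le\Lag(y,\lambda^g,\lambda^h)\qquad\forall y\in X_k.
\end{equation}
Conversely, \eqref{global} with $\lambda^g\ge0$ implies $f(x^*)\le v(k)$.
\item[\emph{(ii)}] Let $\Theta<1$ and $\varepsilon>0$. If $J=\emptyset$, one run of the method in Theorem \ref{thm-alg} gives a feasible point $x$ of \eqref{ccop} with $f(x)\le v(k)+\varepsilon$. If $J\ne\emptyset$ and an interval of length $\Delta$ containing $v(k)$ is known, then $O(\log(2+\Delta/\varepsilon))$ runs give $x\in X_s$ that satisfies the affine constraints and
\[
f(x)\le v(k)+\varepsilon,\qquad g_i(x)\le\varepsilon\quad\forall i\in J.
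\]
\end{itemize}
\end{theorem}
\begin{proof}
Write the affine constraints as $Ax\in D$. For $\tau\in\R$, let $\varphi^\tau$ be the maximum of $f-\tau$ and the functions $g_i$, $i\in J$. It has the form \eqref{phi}, with smooth part $f-\tau$, components $G_i=g_i-f+\tau$, and $\psi(w)=\max\{0,\max_iw_i\}$. Here $\psi^*$ is the indicator function of $\Lambda=\{\lambda\ge0\mid\sum_i\lambda_i\le1\}$. The Lagrangians are thus convex combinations of well conditioned functions, and Assumption \ref{ass} holds.

(i) Take $\tau=v(s)$. Then $\varphi^\tau\ge0$ at every $x\in X_s$ with $Ax\in D$. Put $\lambda_0:=1-\sum_{i\in J}\lambda_i$. By \eqref{rule} and the complementarity contained in $\nu\in N_D(Az)$,
\[
0\le\lambda_0\big(f(y)-v(s)\big)+\sum_{i\in J}\lambda_ig_i(y)+\sum_{i\notin J}\nu_i^gg_i(y)+\langle\nu^h,h(y)\rangle\qquad\forall y\in X_k,
\]
where $\nu^g\ge0$. If $J=\emptyset$, then $\lambda_0=1$. Otherwise the choice $y=y^0$ shows that $\lambda_0>0$. Division by $\lambda_0$ gives \eqref{global}. The converse holds because $\Lag\le f$ at feasible points.

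(ii) For $J=\emptyset$ this is Theorem \ref{thm-alg}. Otherwise, run the method on $\varphi^\tau$ with accuracy $\varepsilon/2$, and call $\tau$ successful if the output has $\varphi^\tau(x)\le\varepsilon/2$. Every $\tau\ge v(k)$ is successful. Bisection therefore finds a successful $\tau\le v(k)+\varepsilon/2$, and its output has the stated properties.
\end{proof}

For general nonlinear $g$ and $h$ we consider the penalty problem of \cite{XY}, which keeps the cardinality constraint:
\[
v_\rho(s):=\min_{x\in X_s}\ \varphi_\rho(x),\qquad
\varphi_\rho(x):=f(x)+\rho\Big(\sum_i\max\{g_i(x),0\}+\sum_i|h_i(x)|\Big).
\]

\begin{theorem}\label{thm-pen}
Let $\rho>0$, $s>m$ and $\Lambda_\rho:=[0,\rho]^{m_1}\times[-\rho,\rho]^{m_2}$. Suppose that $\Lag(\cdot,\lambda^g,\lambda^h)$ is well conditioned, with $A$ absent, for all $(\lambda^g,\lambda^h)\in\Lambda_\rho$. If $\Theta\le1$, there is $(\lambda^g,\lambda^h)\in\Lambda_\rho$ with
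\[
v_\rho(s)\le\min_{y\in X_k}\Lag(y,\lambda^g,\lambda^h)\le v_\rho(k).
\]
If $\Theta<1$, the method in Theorem \ref{thm-alg} gives $x\in X_s$ with $\varphi_\rho(x)\le v_\rho(k)+\varepsilon$.
\end{theorem}
\begin{proof}
Apply Theorems \ref{thm-stat} and \ref{thm-alg} with $G=(g,h)$ and with the support function of $\Lambda_\rho$ as $\psi$.
\end{proof}

Xiao and Ye \cite{XY} proved that this penalty is locally exact under RCPLD. If it is globally exact for the given $\rho$, in the sense that $v_\rho(s)=v(s)$, then Theorem \ref{thm-pen} yields \eqref{global} for nonconvex constraints. The theorem does not assert that the computed point is feasible for \eqref{ccop}.

\section{Sharpness of the threshold for CCOP}\label{sec5}
We fix rational numbers $\kappa>1$ and $\bar s>\bar m\ge0$, and a rational $\bar r\ge2$ or $\bar r=\infty$. An \emph{admissible instance} consists of an integer $k$ and a problem \eqref{ccop} with the following properties:
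\begin{itemize}
\item $B=[0,1]^n$, $s=\lfloor\bar sk\rfloor$ and $v(k)<\infty$;
\item there are $m=\lfloor\bar mk\rfloor$ side constraints, all affine with integer coefficients;
\item $f$ is well conditioned with $\mu=1$, $L=\kappa$ and $r=\lfloor\bar rk\rfloor$.
\end{itemize}
An algorithm may be randomized. It reads $n$, $k$ and the constraints. It sees $f$ only through an oracle that returns the value, gradient and Hessian at a query point, exactly if they are rational and otherwise to any requested precision. It \emph{solves} the instance if, with probability at least $2/3$, it returns a feasible point of \eqref{ccop} with $f(x)\le v(k)+1$.

\begin{theorem}\label{thm-lower}
Suppose that
\begin{equation}\label{hard}
\frac{\kappa}{\bar s-\bar m}+\frac{\kappa-1}{\bar r-1}>1.
\end{equation}
\begin{itemize}
\item[\emph{(i)}] If $\bar m=0$, there is an integer $C$ such that, for all large $k$, any algorithm that solves all admissible instances with $n=Ck$ needs at least $2^{k-1}$ oracle calls in the worst case.
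\item[\emph{(ii)}] If $\bar m>0$, no algorithm solves all admissible instances in time polynomial in $n$ and the encoding length of the constraints, unless $\mathrm{NP}=\mathrm{RP}$.
\end{itemize}
\end{theorem}

The proof hides a good support in the objective, in the manner of the oracle lower bounds for submodular maximization \cite{FMV}. We put $m':=\max\{m-1,0\}$.

\begin{lemma}\label{lem-hide}
Under \eqref{hard}, there are $\eta\in(0,1/3)$ with $1/\eta$ an integer, a rational $\ell>0$ and an integer $C>\bar s$ with the following property. Let $k$ be large, let $K$ be an integer with $0\le K\le\eta k$, and put $k':=k-K$ and
\[
f_0(x):=\tfrac\ell2\|x\|^2+\tfrac\eta2(\one^Tx-k')^2,\qquad x\in\R^{Ck}.
\]
Then to each $k'$-subset $T$ of $\{1,\dots,Ck\}$ one can assign a $C^2$ function $f_T$ such that:
\begin{itemize}
\item[\emph{(a)}] at every $x$, we have $d^T\nabla^2f_T(x)d\ge\|d\|^2$ if $\|d\|_0\le r$, and $d^T\nabla^2f_T(x)d\le\kappa\|d\|^2$ if $\|d\|_0\le2$ or $\one^Td=0$;
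\item[\emph{(b)}] $f_0(x)>f_T(\one_T)+K/2+1$ whenever $\|x\|_0\le s-m'$;
\item[\emph{(c)}] for each fixed $x$ and uniformly random $T$, the functions $f_T$ and $f_0$ coincide near $x$ with probability at least $1-2^{-k'}$.
\end{itemize}
\end{lemma}
\begin{proof}
For small $\eta$, define the positive numbers
\[
\ell:=\kappa-(2\kappa+2)\eta,\qquad\ell_1:=\ell-1-6\kappa\eta,\qquad
c:=\ell_1\Big(1-\frac{1-\eta}{\bar r+\eta}\Big)^{-1}.
\]
Since $\bar r\ge2$, we have $c\le2\kappa$. Let $\zeta$ be the $C^2$ function that vanishes on $(-\infty,0]$ and has $\zeta''(\tau)=\min\{1,\tau/(\eta\sqrt{k'})\}$ for $\tau\ge0$. Put
\[
e:=\one_T/\sqrt{k'},\qquad\varrho(x):=\sqrt{\|x\|^2+k'},\qquad\vartheta(x):=\langle e,x\rangle-\eta\varrho(x),
\]
and define $\chi:=\zeta\circ\vartheta$ and $f_T:=f_0-c\chi$.

(a) We have $\nabla^2\chi=\zeta''(\vartheta)\nabla\vartheta\nabla\vartheta^T-\eta\zeta'(\vartheta)\nabla^2\varrho$. Here $0\le\zeta'(\vartheta)\le\varrho$, $0\preceq\nabla^2\varrho\preceq I/\varrho$ and $\|\nabla\vartheta-e\|\le\eta$. Hence
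\[
-\eta\|d\|^2\le d^T\nabla^2\chi\,d\le\langle e,d\rangle^2+3\eta\|d\|^2.
\]
If $\|d\|_0\le2$ or $\one^Td=0$, then $(\one^Td)^2\le2\|d\|^2$, and the upper bound in (a) follows from the choice of $\ell$. For the lower bound it suffices to show that
\begin{equation}\label{rsc}
\ell_1\|d\|^2+\eta(\one^Td)^2\ge c\langle e,d\rangle^2\qquad\text{whenever }\|d\|_0\le r.
\end{equation}
If $\bar r=\infty$, this holds because $c=\ell_1$. Otherwise let $p$ and $p'$ be the sums of the components of $d$ inside and outside $T$, so that $\langle e,d\rangle^2=p^2/k'$. Let $j$ be the number of nonzero components inside $T$. We may assume that $j\ge1$. With $r':=r+\ell_1/\eta$, the Cauchy--Schwarz inequality bounds the left side of \eqref{rsc} from below by
\[
\frac{\ell_1p^2}{j}+\frac{\ell_1p'^2}{r-j}+\eta(p+p')^2
\ge\ell_1p^2\Big(\frac1j+\frac1{r'-j}\Big)
\ge\frac{p^2}{k'}\cdot\frac{\ell_1}{1-k'/r'}.
\]
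The last step uses $j\le k'\le r'/2$. For large $k$ we have $k'/r'\ge(1-\eta)/(\bar r+\eta)$, which proves \eqref{rsc}.

(b) Let $\|x\|_0\le s-m'$. Two applications of the Cauchy--Schwarz inequality give, for large $k$,
\[
\frac2kf_0(x)\ge\frac{\ell k'^2}{k(s-m'+\ell/\eta)}\ge\frac{\ell(1-\eta)^2}{\bar s-\bar m+\eta}
=\frac{\kappa}{\bar s-\bar m}+O(\eta).
\]
On the other hand, $\vartheta(\one_T)=(1-\sqrt2\eta)\sqrt{k'}$, and $\zeta(\tau)\ge\frac12(\tau-\eta\sqrt{k'})^2$ for $\tau\ge\eta\sqrt{k'}$. Hence, for large $k$,
\[
\frac2k\Big(f_T(\one_T)+\frac K2+1\Big)\le\frac{k'}k\big(\ell-c(1-3\eta)^2\big)+2\eta
=1-\frac{\kappa-1}{\bar r-1}+O(\eta).
\]
The constants in $O(\eta)$ depend only on $\kappa,\bar s,\bar m,\bar r$. By \eqref{hard}, we can fix $\eta$ so small that (b) holds.

(c) If $\langle e,x\rangle\le\eta\|x\|$, then $\vartheta(x)<0$ and $\chi$ vanishes near $x$. The set $I:=\{i\mid|x_i|>\eta\|x\|/(2\sqrt{k'})\}$ has at most $4k'/\eta^2$ elements, and
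\[
\langle e,x\rangle\le\Big(\frac\eta2+\sqrt{|T\cap I|/k'}\Big)\|x\|.
\]
So $\langle e,x\rangle>\eta\|x\|$ requires $|T\cap I|>\eta^2k'/4$. For $C\ge4/\eta^2$, a union bound shows that this has probability at most $2^{k'}\big(4/(\eta^2C)\big)^{\eta^2k'/4}$. This is at most $2^{-k'}$ for a large constant $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
We use the following observation in both parts. Run an algorithm for at most $N$ oracle calls with $f_0$ in place of $f_T$. Its queries and its output do not depend on $T$. By Lemma \ref{lem-hide}(c), with probability at least $1-(N+1)2^{-k'}$ over $T$, the functions $f_T$ and $f_0$ coincide near all of these points. In that event, the run with $f_T$ and the same random bits produces the same output, and $f_T=f_0$ there.

(i) Take $K=0$. By Lemma \ref{lem-hide}(a), each $f_T$ gives an admissible instance, and $v(k)\le f_T(\one_T)$. By Lemma \ref{lem-hide}(b), the algorithm fails in the event just described. Hence $(N+1)2^{-k}\ge2/3$.

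(ii) We use the following result of Bellare et al.\ \cite{BGLR}, in the form stated in \cite{ABSS}. For every constant $\Gamma>1$, given a finite set system and an integer $K$, it is NP-hard to distinguish between two cases: either $K$ of the sets partition the ground set, or every cover of the ground set uses at least $\Gamma K$ sets.

Take $\Gamma:=\max\{2,\bar m/\eta\}$. By passing to disjoint copies of the system, we may assume that $K$ is large and that the size of the system is polynomial in $K$. Put $k:=K/\eta$, so that $m\le\Gamma K$ and $m'=m-1$. Let $n'$ be the number of sets, and let $S$ be the incidence matrix, with one column for each set.

Choose a matrix $\Pi$ with $m'$ rows and one column for each element of the ground set, with independent uniform entries in $\{1,\dots,100m2^{n'}\}$. Consider a subspace spanned by $\one$ and fewer than $m'$ columns of $S$. Its dimension is at most $m'$. So $\Pi$ is injective on it unless a certain nonzero polynomial of degree at most $m'$ in the entries of $\Pi$ vanishes. By the Schwartz--Zippel lemma and a union bound, $\Pi$ is injective on all these subspaces with probability at least $0.99$.

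Now consider the problem with $m$ side constraints
\begin{equation}\label{inst}
\begin{aligned}
\min_{x,w}\quad&f_T(x)+\tfrac12\|w\|^2\\
\text{s.t.}\quad&\one^Tx=k',\quad\Pi(Sw-\one)=0,\quad(x,w)\in[0,1]^{Ck+n'},\quad\|(x,w)\|_0\le s.
\end{aligned}
\end{equation}
Suppose that a polynomial-time algorithm as in (ii) exists. We run it on \eqref{inst} up to its time bound, answering its queries with the explicit quadratic $f_0$ in place of $f_T$. We accept if the support of the returned $w$ is a cover by fewer than $m$ sets. This takes randomized polynomial time, and we never accept in the second case.

In the first case, let $w^*$ be the indicator vector of a partition by $K$ sets. Then $(\one_T,w^*)$ is feasible at level $k$. By Lemma \ref{lem-hide}(a), problem \eqref{inst} is admissible for all $T$ and $\Pi$, and $v(k)\le f_T(\one_T)+K/2$. The number of queries is polynomial in $k$. By the observation above, with probability at least $2/3-0.01-o(1)\ge1/2$, the matrix $\Pi$ has the injectivity property and our run returns a feasible $(x,w)$ with
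\[
f_0(x)\le f_T(\one_T)+K/2+1.
\]
Lemma \ref{lem-hide}(b) then gives $\|x\|_0>s-m'$, and so $\|w\|_0<m'$. By injectivity, $Sw=\one$. Thus the support of $w$ is a cover by fewer than $m$ sets, and we accept. This proves that $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\begin{remark}
Let $\bar r=\infty$ in part \emph{(ii)}. The term $\frac\eta2(\one^Tx-k')^2$ vanishes on the feasible region and is not needed in \eqref{rsc}, so it can be deleted. The hard objectives are then $1$-strongly convex with $\kappa$-Lipschitz gradient on the whole space. Hence, for this classical class and linear constraints, Theorem \ref{thm-ccop} applies whenever $s>m+\kappa k$, and neither the coefficient of $m$ nor that of $\kappa k$ can be lowered in the oracle model unless $\mathrm{NP}=\mathrm{RP}$. We make no claim of sharpness for explicitly given quadratic objectives or for rank constraints.
\end{remark}

\end{document}
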